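# Convex quadratic and cubic spline surfaces interpolate smooth convex functions with full order, up to logarithms

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $k=2$ or $3$, and let $f$ be convex and of class $C^{k+1}$ in a neighbourhood of a convex polygon. The Hessian of $f$ may degenerate. We prove that the values and gradients of $f$ at any $n$ points of the polygon can be interpolated by a convex $C^1$ spline of degree $k$ with $O(n\log^5 n)$ triangles and uniform error $O(n^{-(k+1)/2})$. Without interpolation conditions, $O(N)$ triangles give the error $O(N^{-(k+1)/2}\log N)$. The triangulation is adapted to $f$, has additional vertices and may contain thin triangles. The exponent $(k+1)/2$ is best possible even for splines that are not required to be convex.

KEY WORDS: convex interpolation; scattered data; approximation order; anisotropic triangulation

## 1. INTRODUCTION

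When scattered data in $R^3$ are sampled from a convex function, one wants an interpolating surface that is smooth, convex, accurate and made of few polynomial patches of low degree. We study the following problem. Given a smooth convex function $f$ and points $V_1,\dots,V_n$ of a polygon $D$, find a convex $C^1$ spline $S$ with about $n$ pieces such that $S(V_i)=f(V_i)$ and the error is as small as possible.

In Reference [1], Nielson obtains an interpolant by blending a minimum norm curve network defined on the edges of a triangulation. Andersson *et al.* [2] make the network convex along the edges, and Vlachkova [3] analyses a Newton-type algorithm that computes it. For the $L_2$-norm the curves are piecewise cubic. Blending them need not give a convex surface; the construction in Reference [4], for instance, guarantees convexity of the boundary curves of the patches. Globally convex $C^1$ interpolants are studied in References [5–7].

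The question left by this work is how much accuracy convexity costs. In one variable it costs nothing in order: see DeVore and Yan [8] for quadratic interpolation, and Leviatan and Shadrin [9] for splines with free knots. In two variables, unconstrained splines of degree $k$ with $N$ pieces have error $O(N^{-(k+1)/2})$. If the Hessian of $f$ is positive definite, the usual $C^1$ interpolants are convex on fine enough meshes. The difficulty lies in singular or nearly singular Hessians.

Choné and Le Meur [10] showed that convex linear elements on prescribed meshes may fail to converge. For higher degrees, the usual remedy is to add a strongly convex term that dominates the error in the second derivatives (see References [11, 12]). This gives only $O(N^{-(k-1)/2})$. For quadratics and cubics, that is no better than the rate $O(N^{-1})$ of adapted convex polyhedra [13], and we know of no earlier general bound better than $O(N^{-1})$. The recent estimate for convex polynomials on a ball [14] is also of second order.

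In this paper we show that for $k=2,3$ convexity costs at most logarithmic factors, even when exact interpolation is required. We assume that $f$ is convex and $C^{k+1}$ in a neighbourhood of the convex polygon $D$, and we allow the triangulation to depend on $f$. In particular, convex $C^1$ cubics with $O(n\log^5n)$ pieces interpolate at $n$ arbitrary points with error $O(n^{-2})$. The constants depend neither on the position of the points nor on any lower bound for the Hessian.

We first smooth $f$ by the transform that underlies the entropic barrier of Bubeck and Eldan [15]. The Hessian of the resulting function is nearly constant on certain ellipses, but these are too small to serve as mesh cells. The main new point, Lemma 3.1, is that they can be enlarged to at least the area of a cell of a uniform grid. On the enlarged ellipses the Hessian is still nearly constant, and the function is still close to a polynomial of degree $k$. The data are then inserted by a quadratically smoothed maximum of planes, as in Nesterov [16]. The mesh is made regular by perturbation, an idea familiar from anisotropic mesh generation [17].

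Section 2 contains the notation, the lower bound and the known results that we use. In Section 3 we study the smoothing. In Section 4 we construct the spline and prove the main result, Theorem 4.1. Section 5 contains concluding remarks.

## 2. NOTATION AND RELATED RESULTS

Throughout, $k\in\{2,3\}$ and $r:=k+1$. Let $D\subset R^2$ be a closed convex polygon and $\Omega\supset D$ a bounded open convex set. We write $f^{(j)}$ for the $j$th differential and $f''$ for the Hessian, and put
$$\|f\|:=\max_{0\le j\le r}\ \sup_\Omega|f^{(j)}|,\qquad \mathcal K_r:=\{f\in C^r(\Omega)\mid f\text{ is convex},\ \|f\|<\infty\}.$$
The letters $c,C$ denote positive constants that depend only on $D$ and $\Omega$. For numbers or symmetric matrices, $X\asymp Y$ means $cY\le X\le CY$.

**Definition 2.1.** *A spline of degree $k$ with $N$ pieces is a function on $D$ that is a polynomial of total degree at most $k$ on each triangle of some edge-to-edge triangulation of $D$ with $N$ triangles.*

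It will suffice to count convex pieces. In a partition of $D$ into $m$ convex polygons, every vertex other than a corner of $D$ has degree at least three. By Euler's formula, the partition can be refined to a triangulation with at most $Cm$ triangles.

The following lower bound is of a known type; see Mirebeau [18].

**Proposition 2.1.** *There is $f\in\mathcal K_r$ such that $\sup_D|f-S|\ge cN^{-r/2}$ for every spline $S$ of degree $k$ with $N$ pieces.*

*Proof.* Translate $\Omega$ into the positive quadrant and take $f(x)=x_1^r+x_2^r$. Some triangle has the form $x_0+B\tau_0$, where $\tau_0$ is a fixed triangle and $|\det B|\ge c/N$. The error on it is at least a fixed norm of the binary form $f\circ B$. The discriminant of this form is a non-zero multiple of $(\det B)^{r(r-1)}$, and it is homogeneous of degree $2(r-1)$ in the coefficients. Hence the norm is at least $c|\det B|^{r/2}$. ■

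We use the Clough–Tocher split for $k=3$ and the Powell–Sabin 12-split for $k=2$, both centred at the barycentre.

**Theorem 2.1.** (Reference [19], Chapter 6). *Choose a transversal direction for each edge of a triangulation, and let $G\in C^1$. There is a unique $C^1$ piecewise polynomial $\mathcal IG$ of degree $k$ on the split triangulation that matches the values and gradients of $G$ at the vertices and the chosen derivatives at the midpoints of the edges. On each triangle it depends only on the twelve data of that triangle, and it reproduces polynomials of degree $k$.*

The usual statement has normal derivatives. It is equivalent to the one above, because the vertex data determine $\mathcal IG$ along each edge.

Suppose that in some affine coordinates a triangle $\tau$ has diameter at most $C\eta$ and area at least $c\eta^2$, and that the chosen directions make angles at least $c$ with its edges. If $G|_\tau\in C^r$, then Taylor's formula and compactness of the set of shapes give
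$$|(\mathcal IG-G)^{(j)}|\le C\eta^{r-j}\max_\tau|G^{(r)}|\quad\text{on }\tau,\qquad j=0,1,2.\tag{2.1}$$

**Theorem 2.2.** *Let $\varrho$ be a log-concave probability density on $R^2$ with covariance matrix $\Sigma$.*

(i) (Reference [20], Theorem 5.14). *If the mean is $0$ and $\Sigma=I$, then $\varrho\le C$ everywhere and $\varrho(y)\ge c$ for $|y|\le1/9$, with absolute constants.*

(ii) (The Brascamp–Lieb [21] and Cramér–Rao inequalities). *If $I\le(-\log\varrho)''\le KI$ on $R^2$, then $K^{-1}I\le\Sigma\le I$.*

In case (i), the convex set $\{\varrho\ge c/2\}$ contains a fixed disc and has bounded area, so it has bounded diameter. Log-concavity along rays then gives $\varrho(y)\le Ce^{-c|y|}$.

Next, given affine functions $\lambda_j$ and weights $\sigma_j>0$, their *smoothed maximum* is
$$u(x):=\max\Big\{\sum\theta_j\lambda_j(x)-\tfrac12\sum\sigma_j\theta_j^2\ \Big|\ \theta_j\ge0,\ \sum\theta_j=1\Big\}.$$
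In our applications only finitely many indices matter on each bounded set. The maximizer is $\theta_j=(\lambda_j-t)_+/\sigma_j$, where the *level* $t=t(x)$ is determined by $\sum\theta_j=1$. Thus $u$ is convex and $C^1$, and
$$\nabla u=\sum\theta_j\nabla\lambda_j,\qquad \max_j(\lambda_j-\sigma_j)\le t\le u\le\max_j\lambda_j.\tag{2.2}$$

We call $j$ *active* at $x$ if $\lambda_j(x)\ge t(x)$. The points with a given active set $J$ form a convex polygonal set. If this set has interior points, its closure is called a *cell*. On a cell, $t$ is affine and $u$ is quadratic. If all weights equal $\sigma$, then on the cell
$$u''=\frac1\sigma\sum_{j\in J}(\nabla\lambda_j-\bar p)(\nabla\lambda_j-\bar p)^{\mathrm T},\qquad \bar p:=\frac1{|J|}\sum_{j\in J}\nabla\lambda_j,\tag{2.3}$$
and each side of the cell lies on a line
$$\sum_{j\in J}(\lambda_j-\lambda_l)=\sigma,\tag{2.4}$$
where $l$ is active along that side.

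Finally, we use slowly varying metrics in the sense of Hörmander [22]. For a field $M$ of positive definite matrices, the *$M$-ball* of radius $\rho$ about $x$ is $\{x+v\mid v^{\mathrm T}M(x)^{-1}v\le\rho^2\}$.

**Definition 2.2.** *The field $M$ is slowly varying up to radius $\gamma$ if, for every $x$, we have $M\asymp M(x)$ on the $M$-ball of radius $\gamma$ about $x$. A $\rho$-net of a set is a maximal subset whose $M$-balls of radius $\rho$ are disjoint.*

For such a field and $\rho\le c\gamma$, the balls of radius $C\rho$ about the net points cover the set. By comparison of areas, a ball of radius $R\rho\le\gamma$, with $R\ge1$, contains at most $CR^2$ net points.

## 3. CONVEX SMOOTHING

Let $f\in\mathcal K_r$ with $\|f\|=1$. We first extend $f$ from $D$ to the plane. Let $\omega$ be a smooth function that vanishes on $(-\infty,0]$, with $\omega''$ non-decreasing, positive on $(0,\infty)$ and constant on $[1,\infty)$. Then
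$$g(x):=\int_{|e|=1}\omega\big(e\cdot x-\max_{y\in D}e\cdot y\big)\,\mathrm de$$
is convex and vanishes on $D$, and its Hessian is uniformly positive definite outside any fixed neighbourhood of $D$. Multiply $f$ by a cut-off function that is supported in $\Omega$ and equals one near $D$, and add a large multiple of $g$. We may therefore assume that $f$ is convex on $R^2$ and that $|f^{(j)}|\le C$ there for $2\le j\le r$.

Let $h>0$ be sufficiently small and put
$$\varepsilon:=h^r,\qquad L:=\log(1/\varepsilon),\qquad \psi(x):=f(x)/\varepsilon+|x|^2/2.$$
Our smooth substitute for $f/\varepsilon$ is
$$\Phi(x):=\sup_{p\in R^2}\Big\{p\cdot x-\log\int_{R^2}e^{p\cdot y-\psi(y)}\,\mathrm dy\Big\}-2L.\tag{3.1}$$
Since $I\le\psi''\le(C/\varepsilon)I$, the logarithm in (3.1) lies between $\psi^*(p)-L-C$ and $\psi^*(p)+C$, where $\psi^*$ is the Legendre transform. Hence
$$\Phi\ge\psi-3L\quad\text{on }R^2,\qquad \Phi\le f/\varepsilon-1\quad\text{on }D.\tag{3.2}$$

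The logarithm is smooth and superlinear in $p$. Its gradient and Hessian are the mean and covariance of the density proportional to $e^{p\cdot y-\psi(y)}$. So $\Phi$ is smooth, and for $p=\nabla\Phi(x)$ this density has mean $x$. Denote its covariance by $\Sigma(x)$. By Legendre duality and Theorem 2.2(ii),
$$\Phi''=\Sigma^{-1},\qquad c\varepsilon I\le\Sigma\le I.\tag{3.3}$$

Define positive functions $a,b$ and a family of norms by
$$b^2:=h^2+\operatorname{tr}\Sigma,\qquad a^2b^{r-2}:=\varepsilon,\qquad |v|_{x,t}^2:=v^{\mathrm T}(\Sigma(x)+t^2I)^{-1}v.$$
Then $a\le h\le b$. We abbreviate $|v|_x:=|v|_{x,0}$ and $|v|_{x,a}:=|v|_{x,a(x)}$. The unit balls of the latter norm are the enlarged ellipses mentioned in the introduction.

**Lemma 3.1.** *For all $x$ and all vectors $v,v',v_1,\dots,v_r$,*
$$|\Phi^{(r)}(x)[v_1,\dots,v_r]|\le C\prod_{i=1}^r|v_i|_{x,a},\tag{3.4}$$
$$|\Phi'''(x)[v,v',v']|\le C\,|v|_{x,a}\,|v'|_x^2.\tag{3.5}$$

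*Proof.* Fix $x$, and let $a$, $b$, $p=\nabla\Phi$ and $R=\Sigma^{1/2}$ be evaluated at $x$. For $w,y\in R^2$ put
$$H(w,y):=\psi(x+aw+Ry),\qquad V(y):=H(0,y)-\psi(x)-p\cdot Ry.$$
The density proportional to $e^{-V}$ is log-concave, with mean $0$ and covariance $I$. Since $V(0)=0$, Theorem 2.2(i) gives $|V|\le C$ for $|y|\le1/9$, and $V\ge c|y|-C$ everywhere. By convexity, $|\nabla V(0)|\le C$. Also, each moment of
$$E(y):=1+|y|^2+|V(y)|$$
with respect to this density is bounded by a constant depending only on its order.

Since $|R|\le b$ and $a\le b$, we have everywhere
$$|\partial_w^j\partial_y^{r-j}H|\le Ca^jb^{r-j}/\varepsilon\le C,\qquad 2\le j\le r.\tag{3.6}$$
From the Taylor polynomial of degree $k$ of $H$ at the origin, keep the terms of degree at least one in $w$ and at most one in $y$. Add $\psi(x)+p\cdot Ry$ and call the sum $\Pi(w,y)$. Then $U:=H-\Pi$ satisfies $U(0,y)=V(y)$. We claim that
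$$|\partial_w^jU(0,y)|\le CE(y),\qquad 1\le j\le r.\tag{3.7}$$

Let $j\ge2$. Since $k\le3$, we have $k-j\le1$. Therefore $\partial_w^jU(0,y)$ equals $\partial_w^jH(0,y)$ minus its Taylor polynomial of degree $k-j$ in $y$, with nothing subtracted when $j=r$. By (3.6) it is at most $C|y|^{r-j}\le CE(y)$.

For $j=1$ we use convexity, as in Glaeser's inequality for non-negative functions. The function
$$B(w,y):=H(w,y)-H(w,0)-\partial_yH(w,0)\,y$$
is non-negative, and (3.6) gives $|\partial_w^2B|\le C|y|^{r-2}$. Expanding the inequalities $B(\pm w,y)\ge0$ for $|w|=1$, we obtain
$$|\partial_wB(0,y)|\le B(0,y)+C|y|^{r-2}.$$
Here $\partial_wB(0,y)=\partial_wU(0,y)$ and $B(0,y)=V(y)-\nabla V(0)\cdot y$. This proves (3.7).

Now put
$$\Gamma(w,q):=\log\int e^{q\cdot y-U(w,y)}\,\mathrm dy,\qquad \Psi(w,s):=\sup_q\{q\cdot s-\Gamma(w,q)\}.$$
We may differentiate under the integral, because $U$ is strongly convex in $y$ and its derivatives grow at most polynomially. The derivatives of $\Gamma$ of orders $1,\dots,r$ at the origin are polynomials in the mixed moments of $y$ and of the functions in (3.7). Hence they are bounded.

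Moreover, $\partial_q\Gamma(0,0)=0$ and $\partial_q^2\Gamma(0,0)=I$. The maximizer $q(w,s)$ solves $\partial_q\Gamma=s$, and $\nabla\Psi=(-\partial_w\Gamma,q)$. Implicit differentiation shows that the derivatives of $\Psi$ of orders $1,\dots,r$ at the origin are bounded too.

Since $\Pi$ is affine in $y$, an affine change of the variables $y$ and $p$ in (3.1) gives
$$\Phi(x+aw+Rs)=\Pi(w,s)+\Psi(w,s)-\log\det R-2L.$$
Every derivative of order $r$ annihilates $\Pi$, and so does every derivative with two differentiations in $s$. Finally, any $v$ can be written as $aw+Rs$ with $|w|^2+|s|^2=|v|_{x,a}^2$: take $w=a(\Sigma+a^2I)^{-1}v$ and $s=R(\Sigma+a^2I)^{-1}v$. Both inequalities follow. ■

**Lemma 3.2.** *There is a constant $c_0\in(0,1)$ such that the following hold.*

(i) *If $\rho:=|v|_{x,a}\le c_0$, then $\Sigma(x+v)$ and $a(x+v)^2$ differ from $\Sigma(x)$ and $a(x)^2$ by a factor of at most $1+\rho/c_0\le2$.*

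(ii) *$\det(\Sigma+a^2I)\ge h^4/4$.*

(iii) *Let $\ell$ be affine, and let $\Phi-\ell$ have oscillation at most $K$ on a segment. Then the segment can be cut into at most $C(1+K)$ pieces $[x,x']$ with $|x'-x|_x\le c_0$.*

*Proof.* (i) By (3.3) and (3.5), $\pm\partial_v\Sigma\le C|v|_{x,a}\Sigma$. The same relative bound follows for $b^2$, $a^2$ and $\Sigma+a^2I$. Hence $m(t):=|v|_{x+tv,a}$ satisfies $|m'|\le Cm^2$, so $m\le2\rho$ on $[0,1]$ if $c_0$ is small. Integrating the relative bounds gives (i).

(ii) We have $\operatorname{tr}\Sigma+a^2\ge b^2/4$. This is clear if $\operatorname{tr}\Sigma\ge h^2$; otherwise $b^2\le2h^2$ and $a^2\ge h^2/2$. So the determinant is at least $a^2b^2/4=\varepsilon b^{4-r}/4\ge h^4/4$.

(iii) Cut off successive pieces with $|x'-x|_x=c_0$, the last one being possibly shorter. Parametrize a full piece by $[0,1]$. By (i), the second derivative of $\Phi-\ell$ on it is at least $c_0^2/2$, so the variation of $\Phi-\ell$ on it is at least $c$. The total variation of this convex function is at most $2K$. ■

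## 4. CONSTRUCTION OF THE SPLINE

Let $V_1,\dots,V_n\in D$. We allow $n=0$, which is the case of pure approximation. The construction has five steps.

*Step 1.* Encode the data in a convex polyhedral function $P$, and mark the zone $Z$ where $P$ competes with $\Phi$.

*Step 2.* Choose a metric that is as fine as $\Sigma$ near $Z$ and equals $\Sigma+a^2I$ away from it.

*Step 3.* Approximate $\Phi$ by a smoothed maximum $u_0$ of planes.

*Step 4.* Build a triangulation that is regular in the metric and respects the cells of $u_0$ near $Z$.

*Step 5.* Blend $u_0$ with $\Phi$, apply $\mathcal I$, and add the planes of $P$ to the smoothed maximum.

### 4.1. The data

Take the distinct tangent planes of $f/\varepsilon$ at the points $V_i$. Since $f$ is differentiable, a supporting plane that touches the graph over $V_i$ is the tangent plane there. So at each $V_i$, its own tangent plane lies strictly above all the others.

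Consider the epigraph of the maximum of these planes. At each of its vertices, take a supporting plane that touches only at that vertex, and raise it slightly. This truncates all the vertices. Let $\ell_1,\ell_2,\dots$ be the old and new planes together, and let $P$ be their maximum. If the truncations are small enough, then:

- there are at most $Cn$ planes, and the graph of $P$ has at most $Cn$ edges;
- at most three planes attain the maximum at any point;
- at $V_i$ only the tangent plane at $V_i$ attains it;
- $P\le f/\varepsilon+1$.

By (3.2),
$$\Phi-P\ge|x|^2/2-4L\quad\text{on }R^2,\qquad P(V_i)\ge\Phi(V_i)+1.\tag{4.1}$$
The sets $Z_i:=\{\Phi\le\ell_i+1\}$ are compact and convex. Their union is $Z:=\{\Phi\le P+1\}$. For $n=0$ we put $Z=\emptyset$.

Let $\kappa:=c_0/2$. Let $W$ be a net of $Z$ for the field $\Sigma$, with a constant radius so small that every $y\in Z$ satisfies $|y-w|_w\le\kappa/16$ for some $w\in W$.

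**Lemma 4.1.** *At most $C(Lh^{-2}+nL^2)$ points of $W$ lie within Euclidean distance $3$ of $D$.*

*Proof.* Put $K:=200/c_0^2$. If $\Sigma(w)\ge a(w)^2(KL)^{-1}I$, then Lemma 3.2(ii) shows that the net ball about $w$ has area at least $ch^2/L$. There are at most $CLh^{-2}$ such points near $D$.

For any other $w\in W$, one of the two coordinate vectors $e$ satisfies
$$m:=\Phi''(w)[e,e]\ge KL/(2a(w)^2).$$
Let $w\in Z_i$. On the segment $\{w+te\mid|t|\le c_0a(w)\}$ we have $\Phi''[e,e]\ge m/2$, and on $Z_i$ the oscillation of $\Phi-\ell_i$ is at most $5L$. So the part of the segment in $Z_i$ has a length $s$ with $ms^2\le80L$. In particular $s<c_0a(w)$. Hence this part is the whole chord of $Z_i$ through $w$ in the direction $e$. Its length in the norm $|\cdot|_w$ is at most $C\sqrt L$, and $\Sigma\asymp\Sigma(w)$ on it.

For each $i$ and $e$, fix a segment joining two points of $Z_i$ at which the coordinate orthogonal to $e$ is smallest and largest. Every chord of $Z_i$ in the direction $e$ meets this segment. Cut the segment into at most $CL$ pieces by Lemma 3.2(iii). Then some cutting point $x$ satisfies $\Sigma(x)\asymp\Sigma(w)$ and $|w-x|_x\le C\sqrt L$. By comparison of areas, each $x$ serves at most $CL$ points $w$. There are at most $CnL$ cutting points in all. ■

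Choose a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\kappa/8]$ and $0$ on $[\kappa/4,\infty)$, and put
$$\chi(x):=1-\prod_{w\in W}\big(1-\phi(|x-w|_w)\big).$$
Then $\chi=1$ on the $\Sigma$-ball of radius $\kappa/32$ about each point of $Z$. Near any point only a bounded number of factors differ from one. Hence the derivatives of $\chi$ at $x$ of order at most $r$ are bounded in coordinates in which $\Sigma(x)=I$.

### 4.2. The metric

For $t\ge0$ let
$$d_t(x):=\min\Big\{\kappa,\ \inf_{y\in Z}|x-y|_{x,t}\Big\},\qquad \beta_x(t):=\varepsilon^{\,1-d_t(x)/\kappa}.$$
The function $\beta_x$ is continuous and non-increasing, with values in $[\varepsilon,1]$. So it has a unique fixed point $\tilde\alpha(x)$. Define
$$\alpha:=\min(a,\tilde\alpha),\qquad M:=\Sigma+\alpha^2I.$$
Put $\gamma:=c_0$ if $n=0$, and $\gamma:=1/L$ otherwise. Since $h$ is small, $\gamma\le c_0$.

**Lemma 4.2.** *The field $M$ is slowly varying up to radius $\gamma$, and $M\asymp\Sigma$ on $\operatorname{supp}\chi$. Moreover,*
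$$\int_{\operatorname{dist}(x,D)\le1}(\det M)^{-1/2}\,\mathrm dx\le\begin{cases}Ch^{-2}&\text{if }n=0,\\ C(L^2h^{-2}+nL^3)&\text{if }n\ge1.\end{cases}\tag{4.2}$$

*Proof.* If $n=0$, then $\alpha=a$ and Lemma 3.2 applies. Let $n\ge1$.

Put $t:=\alpha(x)$ and let $|v|_{x,t}\le1/L$. By Lemma 3.2(i) and the triangle inequality, $|d_t(x+v)-d_t(x)|\le C/L$. Hence $\beta_{x+v}(t)\asymp\beta_x(t)\ge t$. The fixed point $\tilde\alpha(x+v)$ lies between $t$ and $\beta_{x+v}(t)$, and $a(x+v)\asymp a(x)$. It follows that $\alpha(x+v)\ge ct$.

For the upper bound, if $t=a(x)$, then $\alpha(x+v)\le a(x+v)\le2t$. Otherwise $\beta_x(t)=t$, so $\tilde\alpha(x+v)\le Ct$. This proves slow variation.

On $\operatorname{supp}\chi$ we have $d_0\le\kappa/2$. Hence $\alpha^2\le\varepsilon$, and $M\asymp\Sigma$ by (3.3).

The set where $\alpha=a$ contributes at most $Ch^{-2}$ to the integral. If $\alpha(x)<a(x)$, then $d_{\alpha(x)}(x)<\kappa$. So some $w\in W$ satisfies $|x-w|_{x,\alpha(x)}\le c_0$, and $\Sigma(w)\asymp\Sigma(x)$. This $w$ is one of the points counted in Lemma 4.1.

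The points $x$ with a given $w$ and with $\alpha(x)\in[t,2t]$ lie in an ellipse of area $C\det(\Sigma(w)+t^2I)^{1/2}$. They therefore contribute at most $C$. Summing over $w$ and over at most $CL$ dyadic values $t\in[\varepsilon,1]$ gives (4.2). ■

From now on $\eta:=\eta_0\gamma$, where $\eta_0$ is a small constant that is chosen last. Until then, no constant depends on $\eta_0$.

### 4.3. The smoothed maximum

Let $\{y_j\}$ be an $\eta$-net of $R^2$ for $\Sigma$. Write $T_y$ for the tangent plane of $\Phi$ at $y$, and put
$$\lambda_j(x):=T_{y_j}(x)+\eta^2\,\xi_j\cdot\big(1,\ \Sigma(y_j)^{-1/2}(x-y_j)/\eta\big),\qquad \xi_j\in[-1,1]^3.$$
Let $u_0$ be the smoothed maximum of the $\lambda_j$ with all weights equal to $A\eta^2$, and let $t_0$ be its level.

**Lemma 4.3.** *There is a constant $A$ such that the following holds for all small $\eta_0$ and all choices of the $\xi_j$. In coordinates in which $\Sigma(x)=I$, every index $j$ active at $x$ satisfies $|x-y_j|\le C\eta$, and at $x$*
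$$|t_0-\Phi|+|u_0-\Phi|\le C\eta^2,\qquad |\nabla u_0-\nabla\Phi|\le C\eta.$$
*If $x$ is interior to a cell, then also $cI\le u_0''(x)\le CI$.*

*Proof.* Put $\rho_j:=|x-y_j|_{y_j}$, so that $|\lambda_j-T_{y_j}|\le\eta^2+2\eta\rho_j$ at $x$. Lemma 3.2(i) and the convexity of $\Phi$ give
$$\Phi-\lambda_j\ge\tfrac18\rho_j\min(\rho_j,c_0)-9\eta^2,\qquad \Phi-\lambda_j\le(\rho_j+\eta)^2\ \text{ if }\rho_j\le c_0.\tag{4.3}$$
Some $\rho_j$ is at most $C\eta$. By (2.2), the number $s:=9+(\Phi-t_0)(x)/\eta^2$ lies in $[0,A+C]$.

For small $\eta$, every active $j$ satisfies $\rho_j^2\le8s\eta^2$ and $\lambda_j-t_0\le s\eta^2$. There are at most $C(1+s)$ such indices. Once $A$ is fixed, these facts, (2.2) and (2.3) give all the upper bounds.

The equation for the level gives $A\le Cs(1+s)$, with $C$ independent of $A$. Thus $s$ is large when $A$ is large.

Let $e$ be a unit vector, and choose $y_j$ and $y_l$ within $C\eta$ of $x+R\eta e$ and $x-R\eta e$, respectively. For a suitable constant $R$,
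$$(\nabla\lambda_j-\nabla\lambda_l)\cdot e\ge(R-C)\eta\ge\eta.$$
By (4.3), both indices are active if $A$ is large enough in terms of $R$. Then (2.3) gives $u_0''[e,e]\ge1/(2A)$. ■

### 4.4. The triangulation

**Lemma 4.4.** *For a suitable choice of the $\xi_j$ there is a locally finite triangulation $\mathcal T$ of $R^2$ with the following properties.*

(i) *If $x\in\tau\in\mathcal T$, then in coordinates in which $M(x)=I$ the triangle $\tau$ has diameter at most $C\eta$ and area at least $c\eta^2$.*

(ii) *Every triangle on which $\chi$ is not identically zero lies in one cell of $u_0$.*

*Proof.* Let $\{x_m\}$ be an $\eta$-net of $R^2$ for $M$. Near $x_m$ use the coordinates $\zeta:=M(x_m)^{-1/2}(x-x_m)/\eta$. For some constant $C_0\ge1$ the discs $|\zeta|\le C_0$ cover the plane. Let $Q_m$ be the polygon on which the four affine functions
$$\nu=\pm\zeta_i-2C_0+\tfrac1{10}\,\xi\cdot(1,\zeta_1,\zeta_2),\qquad i=1,2,$$
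are non-positive. Each of these functions has its own parameter $\xi\in[-1,1]^3$. The polygon contains the disc $|\zeta|\le C_0$ in its interior and lies in the disc $|\zeta|\le5C_0$.

Draw the boundaries of all the $Q_m$ and of all the cells of $u_0$ that meet $\operatorname{supp}\chi$. Every face of the resulting plane graph lies in some $Q_m$. Triangulate the faces, using all the vertices of the graph and no others. Property (ii) and the diameter bound hold for every choice of parameters. It remains to choose them so that no triangle has small area.

Fix $m$. Consider the functions $\nu$ belonging to the net points within $C\eta$ of $x_m$, distances being measured by $M(x_m)$. If $x_m$ is within $C\eta$ of $\operatorname{supp}\chi$, consider also the functions
$$\hat\lambda_j:=(\lambda_j-T_{x_m})/\eta^2$$
for the $y_j$ within $C\eta$ of $x_m$. In that case $\Sigma(y_j)\asymp M(x_m)$ by Lemmas 3.2 and 4.2.

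This gives a bounded number of affine functions of $\zeta$. Their coefficient vectors are bounded. As the parameters vary, these vectors range independently over sets that contain balls of radius $c$ in $R^3$.

By (2.4) and Lemma 4.3, each edge of the graph that meets $Q_m$ lies on a line $\mu=0$, where
$$\mu=\nu\qquad\text{or}\qquad\mu=\sum_{j\in J}(\hat\lambda_j-\hat\lambda_l)-A,$$
and only the functions just listed occur. Identify each $\mu$ with its coefficient vector. A vertex is the intersection of two such lines, so it has bounded homogeneous coordinates $\mu_1\times\mu_2$. Consequently, the $\zeta$-area of a triangle of $\mathcal T$ in $Q_m$ is at least $c|\Delta|$, where
$$\Delta:=\det(\mu_1\times\mu_2,\ \mu_3\times\mu_4,\ \mu_5\times\mu_6)\ne0.$$

As a function of the coefficient vectors of the $\nu$ and $\hat\lambda_j$, each possible $\Delta$ is a polynomial of degree at most six. Up to renaming of variables, it belongs to a fixed finite list. Discard the polynomials that vanish identically. By compactness, each remaining one has maximum modulus at least $c$ on its cube of parameters. When $m$ runs over all indices, each scalar parameter occurs in a bounded number of these polynomials, and each polynomial involves a bounded number of parameters.

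Now fix the scalar parameters one at a time. For a given polynomial, fixing one parameter reduces its maximum modulus by a factor of at most $K$, except for a set of values of measure at most $CK^{-1/6}$. This is the Remez inequality on the coordinate line through a maximum point. For a large constant $K$ we can avoid the exceptional sets of all polynomials that involve the current parameter. Each polynomial is affected a bounded number of times, so in the end every remaining $\Delta$ satisfies $|\Delta|\ge c$. ■

### 4.5. The main result

We can now carry out Step 5.

**Theorem 4.1.** *Let $k\in\{2,3\}$, let $D$ be a convex polygon contained in a bounded open convex set $\Omega$, and let $f\in\mathcal K_{k+1}$. Let $N\ge2$. With a constant $C$ depending only on $D$ and $\Omega$, the following hold.*

(a) *There is a convex $C^1$ spline $S$ of degree $k$ with at most $CN$ pieces such that*
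$$\max_D|f-S|\le C\|f\|\,N^{-(k+1)/2}\log N.$$

(b) *For any points $V_1,\dots,V_n\in D$ with $n\le N$, there is a convex $C^1$ spline $S$ of degree $k$ with at most $CN\log^5N$ pieces such that*
$$S(V_i)=f(V_i),\qquad \nabla S(V_i)=\nabla f(V_i),\qquad i=1,\dots,n,$$
$$\max_D|f-S|\le C\|f\|\,N^{-(k+1)/2}.$$

*By Proposition 2.1, the exponent $(k+1)/2$ cannot be increased in either statement.*

*Proof.* We may assume that $\|f\|=1$ and, by enlarging $C$, that $N$ is large.

*Blending.* Put $G:=\Phi+\chi(u_0-\Phi)$. This function is $C^1$, and by Lemma 4.4(ii) it is smooth on each triangle of $\mathcal T$. In coordinates in which $\Sigma(x)=I$, Lemma 4.3 gives, for small $\eta_0$,
$$G''=(1-\chi)\Phi''+\chi u_0''+O(\eta)\ge cI.$$
Hence $G''\ge c\Sigma^{-1}\ge cM^{-1}$.

Also, $|G^{(r)}(x)|\le C$ in coordinates in which $M(x)=I$. Off $\operatorname{supp}\chi$ this follows from (3.4), since $\alpha\le a$. On $\operatorname{supp}\chi$ we have $M\asymp\Sigma$, and it follows from Lemmas 3.1 and 4.3 by the Leibniz rule.

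For each edge of $\mathcal T$, take the direction normal to it in the metric $M$ at its midpoint, and form $\mathcal IG$. By (2.1) and Lemma 4.4(i),
$$(\mathcal IG)''\ge(c-C\eta^{r-2})M^{-1},\qquad|\mathcal IG-\Phi|\le C.$$
Since $r\ge3$, we can fix $\eta_0$ so small that these Hessians are positive definite, $|t_0-\Phi|<1/2$, $\max_j\lambda_j<\Phi+1/2$, and $\chi=1$ on every triangle that meets $Z$. On such a triangle $G=u_0$ is a quadratic polynomial, so $\mathcal IG=u_0$ there.

*Inserting the data.* Let $\sigma\in(0,1)$ be small. Let $u$ be the smoothed maximum of the planes $\lambda_j$, with weights $A\eta^2$, together with the planes $\ell_i+\sigma/2$, with weights $\sigma$. Outside $Z$ the new planes lie below $t_0$, so $u=u_0$ there. Define
$$S:=\varepsilon\,(\mathcal IG+u-u_0).$$
This function is $C^1$. It equals $\varepsilon u$ on the triangles that meet $Z$, and $\varepsilon\mathcal IG$ on the others. Its pieces have degree at most $k$ and positive semidefinite Hessians, so $S$ is convex.

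By (2.2) and (4.1), $0\le u-u_0\le CL$. Together with (3.2), this gives
$$\max_D|f-S|\le C\varepsilon L.\tag{4.4}$$

Let $\ell$ be the tangent plane of $f/\varepsilon$ at $V_i$. At $V_i$ it lies strictly above the other planes of $P$ and, by (4.1), at least $1/2$ above all the $\lambda_j$. For small $\sigma$, only $\ell+\sigma/2$ is active near $V_i$, and then $u=\ell$ there. Since $V_i\in Z$, the interpolation conditions hold.

*Counting the pieces.* By Lemma 4.4(i), the number of triangles of $\mathcal T$ that meet $D$ is at most $C\eta^{-2}$ times the integral in (4.2). A triangle that misses $Z$ carries at most twelve pieces of $S$.

Let $\tau$ meet $Z$, and let $m_\tau$ be the number of projected edges of $P$ that meet $\tau$. The level of $u$ is at least $t_0$, so only a bounded number of the $\lambda_j$ are active anywhere on $\tau$.

By (2.2), an active data plane satisfies $\ell_i\ge P-\sigma$. Only finitely many triangles meet $Z$, and they do not depend on $\sigma$. By compactness we can therefore take $\sigma$ so small that the data planes active at any one point of $\tau$ all attain the maximum $P$ at a common point of $\tau$. At most three planes do so at any point. Hence at most $C(1+m_\tau)$ active sets occur on $\tau$, and each gives one convex piece.

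To bound $\sum m_\tau$, let $y\in\tau\cap Z_i$ and $x\in\tau$, and put $\varphi:=\Phi-\ell_i$. Then
$$\varphi(x)\le2\varphi(y)-\varphi(2y-x)+C\eta^2\le CL$$
by (4.1). So $\Phi-P\le CL$ on every triangle that meets $Z$.

On a projected edge of $P$, this inequality defines a segment on which $\Phi-P$ has oscillation at most $CL$. By Lemma 3.2(iii), the segment is covered by $CL/\eta$ $\Sigma$-balls of radius $\eta$. Since $M\ge\Sigma$, each of them meets a bounded number of triangles. Thus $\sum m_\tau\le CnL/\eta\le CnL^2$.

After intersecting the pieces with $D$ and triangulating, we have at most $Ch^{-2}$ triangles if $n=0$, and at most $C(L^4h^{-2}+nL^5)$ otherwise. For (a), take $n=0$ and $h^{-2}=N$. For (b), take $h^{-2}=N\log N$. In both cases $L\asymp\log N$, and (4.4) gives the stated error. ■

The spline in Theorem 4.1 is built from $f$. The same order in terms of the spacing of the data can be had from the data values alone.

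**Corollary 4.1.** *Let $k\in\{2,3\}$. Let $(V_i,z_i)$, $i=1,\dots,n$, with $n\ge2$ and $V_i\in D$, be data taken from some function in $\mathcal K_{k+1}$. Put $\delta:=\max_{x\in D}\min_i|x-V_i|$. There is a convex $C^1$ spline $S$ of degree $k$ with at most $Cn\log^5n$ pieces that interpolates the data and satisfies*
$$\max_D|f-S|\le C\|f\|\,\delta^{k+1}$$
*simultaneously for all $f\in\mathcal K_{k+1}$ with $f(V_i)=z_i$.*

*Proof.* Among the functions in $\mathcal K_r$ that take the given values, choose $g$ with norm at most twice the infimum. Apply Theorem 4.1(b) to $g$ with $N=n$. Since $n\delta^2\ge c$, we get $|g-S|\le C\|f\|\delta^r$ on $D$.

It remains to show that $|f-g|\le C\|f-g\|\delta^r$ on $D$, and we may assume that $\delta$ is small. Fix a subset of $D$ that is unisolvent for polynomials of degree $k$. Given $x\in D$, contract this subset towards $x$ by the factor $K\delta$, and move each of its points to a nearest $V_i$. For a large constant $K$, the resulting set is uniformly unisolvent at the scale $\delta$. Since $f-g$ vanishes on it, comparison with the Taylor polynomial of $f-g$ at $x$ gives the estimate. ■

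## 5. CONCLUDING REMARKS

For smooth convex data, quadratic and cubic $C^1$ splines can be made convex on the whole domain, and not only along a network of edges, while keeping third and fourth order accuracy. The price is an adapted anisotropic triangulation and a logarithmic factor in the number of pieces.

We do not know whether the logarithms are necessary, and we have not tried to minimize the power five. The restriction $k\le3$ is used in the proof of (3.7), and no claim is made for higher degrees. Convexity of $f$ in a neighbourhood of $D$ is used for the extension at the beginning of Section 3.

The results concern existence and order of approximation. The interpolant is planar in a small neighbourhood of each data point, and we do not claim that it minimizes an energy or that the construction is computationally efficient. It would be useful to compute interpolants of this accuracy by a Newton-type method, as Reference [3] does for curve networks.
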